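\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{Locally Minimax Weights for Relaxed Synthetic Control throughout the Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SCM-relaxation selects the least dispersed simplex weights that nearly solve the normal equations of synthetic control. For donors that form latent groups, Liao, Shi, and Zheng bound its distance from the oracle weights by the cube root of the tuning parameter $\eta$. We study an arbitrary configuration of factor loadings, with the treated unit anywhere in the convex hull of the $J$ donors. One explicit modulus bounds the $L_1$ error of SCM-relaxation from above and the local minimax risk from below. In a Gaussian model with many donors and a bounded number of strong factors, the bounds match up to a factor $\log J$ in the sample size, and no estimator avoids this factor at all configurations. The match holds for the original estimator when the oracle is diffuse, and for every oracle once the moment constraints are averaged. Under latent groups, the sharp exponent of $\eta$ is one in regular designs and one half when the oracle is only known to be positive, while consistency can fail on the boundary. For continuously distributed loadings the error is $O_p(\eta/d)$, where $d$ is the distance from the treated unit to the edge of their support.
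\end{abstract}

\section{Introduction}

The synthetic control method (SCM) of \citet{AG03} and \citet{ADH10} evaluates a policy by comparing the treated unit with a convex combination of untreated donors. Applied studies report the weights of this combination and interpret them. It therefore matters how accurately the weights can be learned from $T$ pre-treatment periods when the number $J$ of donors is large.

\citet{LSZ}, henceforth LSZ, propose \emph{SCM-relaxation}. It minimizes the $L_2$-norm of the weights over the simplex, allowing each normal equation to be violated by at most $\eta$. Its target is the \emph{oracle} $w^*$, the simplex vector of smallest norm that reproduces the factor loading of the treated unit. For $r$ factors and donors that fall into $K$ groups with identical loadings, their main theorem states
\begin{equation}\label{eq:LSZ}
\|\hat w-w^*\|_1+\sqrt J\,\|\hat w-w^*\|_2=O_p\bigl((q^2\eta)^{1/3}\bigr),\qquad q:=\min(K,r).
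\end{equation}
Their $\eta$ exceeds $\phi:=\sqrt{(\log J)/T}$, so this bound is at best $\{(\log J)/T\}^{1/6}$. They give no lower bound, and their Appendix~D regards a rate without groups as possibly out of reach.

The simplex makes the problem depend on location. Near the center of the donor pool, the oracle uses all donors and is linear in their loadings. Near the edge of the convex hull, it uses few donors, and small changes in the loadings alter which ones. We measure this by a modulus $\rho$, defined for every configuration of loadings. Theorem~\ref{thm:main} bounds the error of SCM-relaxation by $\rho$, without groups and without an interiority condition. Theorem~\ref{thm:lower} shows that $\rho$ also bounds the local minimax risk from below at every configuration.

Evaluating $\rho$ gives explicit rates. Under the assumptions of LSZ, Theorem~\ref{thm:group} replaces the $L_1$ rate in \eqref{eq:LSZ} by $q\eta$ if $K\le r$, if the oracle weights are bounded below by a multiple of $1/J$, or if the group loadings are fixed. For bounded $q$ and Gaussian data this reaches $\{(\log J)/T\}^{1/2}$. If the oracle is merely positive, the rate is $(q^{3/2}\eta)^{1/2}$. Both exponents of $\eta$ are attained. In the remaining case we show by example that \eqref{eq:LSZ} can fail. Theorem~\ref{thm:spread} treats continuously distributed loadings, with a treated unit that may approach the boundary. Finally, Theorem~\ref{thm:g} shows that bounding the \emph{average} violation of the normal equations removes all diffuseness conditions on the oracle. That result also covers the entropy and empirical likelihood objectives.

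\medskip

Two arguments drive the theory. For the upper bounds, we show that the estimate solves the oracle problem of a nearby treated unit, with a small linear term added to the objective. The size of that term is controlled by how much the relaxation lowers the objective, so we never need to know which weights are zero. For the lower bound, we move weight within blocks of $r+2$ affinely dependent donors. We then shift the loadings slightly, so that each new weight vector is exactly an oracle.

\medskip

Our work connects to three lines of research. The first is $L_2$-relaxation. \citet{SSX} introduce it for forecast combination under latent groups. \citet{SW} remove the groups for unrestricted regression coefficients and obtain the square root of the tuning parameter as the rate. Both papers work with the dual variable of the relaxed constraint, as we do, but neither imposes nonnegativity. The second line concerns synthetic control and balancing weights \citep{Hain,Zubi}. \citet{Ferman} proves that SCM recovers the treated loading. \citet{Hirsh} and \citet{ZWZ} bound the distance from least squares weights to minimizers of a population risk. \citet{Fry} derives rates for penalized weights under relaxed moment conditions, assuming growth conditions on the moments and the penalty. To our knowledge, this literature has no matching upper and lower bounds for $w^*$. The third line expresses statistical difficulty through a modulus of continuity \citep{DL}. We take the idea of a benchmark for each individual instance from \citet{CL} and \citet{ZCDL}.

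\textbf{Organization.} Section~\ref{sec:setup} describes the model and the estimator. Section~\ref{sec:theory} gives the upper bounds and Section~\ref{sec:opt} the lower bounds. Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Setup}\label{sec:setup}

Write $[J]=\{1,\dots,J\}$ and $\Delta_J=\{w\in\mathbb R^J:w\ge0,\ 1'w=1\}$. The positive and negative parts of $x$ are $x_+$ and $x_-$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_2$ the spectral norm, $\varsigma_{\min}$ the smallest \emph{nonzero} singular value, and $\dagger$ the Moore--Penrose inverse. Limits are taken as $T\to\infty$, and all quantities other than absolute constants may depend on $T$. We write $\lesssim$ for an inequality that holds up to an absolute constant for large $T$, and $\asymp$ when it holds in both directions. ``W.p.a.1'' stands for ``with probability approaching one.''

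\subsection{Model}

Unit $0$ is treated and units $1,\dots,J$ are donors. Before treatment,
\[
y_{jt}=\lambda_j'f_t+u_{jt},\qquad j\in\{0\}\cup[J],\quad t\in[T],
\]
with deterministic loadings $\lambda_j\in\mathbb R^r$ and random factors $f_t$. Let $\Lambda$ be the $J\times r$ matrix of donor loadings. Let $F$, $Y$ and $U$ collect the factors, donor outcomes and donor errors, with one row per period, and let $y_0$ collect the treated outcomes. Put
\[
\hat\Sigma=Y'Y/T,\qquad \hat\Upsilon=Y'y_0/T,\qquad \hat\Omega=F'F/T,\qquad \Sigma_u=\mathbb E(U'U)/T.
\]
Define the symmetric matrix $N$ and the vector $e$ by
\[
\hat\Sigma=\Lambda\hat\Omega\Lambda'+\Sigma_u+N,\qquad \hat\Upsilon=\Lambda\hat\Omega\lambda_0+e.
\]
For every $w$,
\begin{equation}\label{eq:id}
\hat\Sigma w-\hat\Upsilon=\Lambda\hat\Omega(\Lambda'w-\lambda_0)+\Sigma_uw+(Nw-e).
\end{equation}
Let $\nu_p$ be the largest $L_p$-norm of a column of $\Sigma_u$. Let $\theta=\sqrt J/\varsigma_{\min}(\Lambda)$, which is bounded when there are finitely many strong factors.

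\subsection{SCM-relaxation}

Let $G(w)=\sum_jg(w_j)$, with $g(x)=x^2/2$ unless stated otherwise. The estimator of LSZ is
\begin{equation}\label{eq:est}
\hat w=\arg\min\bigl\{G(w):w\in\Delta_J,\ \|\hat\Sigma w-\hat\Upsilon\|_\infty\le\eta\bigr\}.
\end{equation}
Let $\mathcal C$ be the convex hull of $\lambda_1,\dots,\lambda_J$. For $\mu\in\mathcal C$ define
\[
P(\mu)=\{w\in\Delta_J:\Lambda'w=\mu\},\qquad W(\mu)=\arg\min_{w\in P(\mu)}G(w).
\]
The oracle is $w^*=W(\lambda_0)$. It agrees with the oracle of LSZ whenever $\hat\Omega$ is invertible.

A \emph{multiplier} is a pair $(a,b)\in\mathbb R\times\mathbb R^r$ such that
\begin{equation}\label{eq:kkt}
g'(w_j^*)\ge a+b'\lambda_j\ \text{ for all } j\in[J],\quad\text{with equality if } w_j^*>0.
\end{equation}
For the quadratic objective a multiplier always exists, because the constraints are linear, and $w_j^*=(a+b'\lambda_j)_+$. Condition \eqref{eq:kkt} gives
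\begin{equation}\label{eq:sub}
G(w)-G(w^*)\ge\sum_jg'(w^*_j)(w_j-w_j^*)\ge b'(\Lambda'w-\lambda_0),\qquad w\in\Delta_J.
\end{equation}
In particular, a member of $P(\lambda_0)$ that satisfies \eqref{eq:kkt} is the oracle.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Conditions}

\begin{assumption}[Factors and loadings]\label{as:load}
There are absolute constants $\underline c,\bar c>0$ such that the smallest eigenvalue of $\hat\Omega$ is at least $\underline c$ w.p.a.1, and $0<\max_{j\in[J]}\|\lambda_j\|_2\le\bar c$. Moreover, $\lambda_0\in\mathcal C$.
\end{assumption}

\begin{assumption}[Sampling errors]\label{as:err}
A deterministic sequence $\delta>0$ satisfies $\|N\|_{\max}+\|e\|_\infty\le\delta$ w.p.a.1.
\end{assumption}

Assumption~\ref{as:load} is implied by Assumptions~1 and~2 of LSZ. Their Assumption~3 makes $F'u_j/T$, $(u_i'u_j-\mathbb Eu_i'u_j)/T$ and $\mathbb E(U'u_0)/T$ of order $\phi$ in probability, uniformly over entries and units, where $u_j=(u_{j1},\dots,u_{jT})'$. It also requires $\nu_1=O(J\phi)$. Since $\|\lambda_j\|_1\le\bar c\sqrt r$, it implies Assumption~\ref{as:err} for any $\delta$ with $\sqrt r\phi=o(\delta)$.

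For optimality statements we use the \emph{Gaussian model}, in which all factors and errors are independent $N(0,1)$ variables. When taking limits in this model we assume $J\to\infty$ and $r+\log J=o(T)$. Then $\Sigma_u=I$ and $\|\hat\Omega-I\|_2=O_p(\sqrt{r/T})$. Each entry of $N$ and $e$ is an average of independent centered sub-exponential variables. By Bernstein's inequality and a union bound, we may and do take $\delta=C_0\phi$, with $C_0$ depending only on $\bar c$ \citep[Chapters~2 and~6]{Wain}.

We now define the modulus. With suprema over $\mu\in\mathcal C$ such that $\|\mu-\lambda_0\|_2\le\epsilon$, let
\[
A_p(\epsilon)=\sup\|W(\mu)-w^*\|_p,\qquad D(\epsilon)=\sup\{G(w^*)-G(W(\mu))\}.
\]
Put $M(\tau)=\sum_j\min(w_j^*,\tau)$ and
\begin{equation}\label{eq:rho}
\rho(\epsilon)=A_1(\epsilon)+M(D(\epsilon)).
\end{equation}
These functions are nondecreasing and depend only on the loadings, and $\rho\le3$. By \eqref{eq:sub}, $D(\epsilon)\le\|b\|_2\epsilon$.

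The first term of $\rho$ is the cost of not knowing the treated loading. The second is the cost of not knowing the donor loadings. Indeed, $D(\epsilon)/\epsilon$ plays the role of the slope of the oracle weights as a function of the loadings. An error of size $\epsilon$ in a donor's loading can then lower its weight by about $D(\epsilon)$, but never below zero.

\subsection{$L_2$-norm Objective Function}

\begin{thm}[Convergence at an arbitrary configuration]\label{thm:main}
Let Assumptions~\ref{as:load} and~\ref{as:err} hold. Put $\delta_1=\delta+\nu_1\|w^*\|_\infty$ and suppose $\eta\ge8\delta_1$. Define
\[
\epsilon_1=2\theta\eta/\underline c,\qquad \Gamma=2D(\epsilon_1)/\eta,\qquad \epsilon_+=\epsilon_1+2\bar c\,\nu_1\Gamma .
\]
Then w.p.a.1 problem \eqref{eq:est} is feasible and
\begin{align*}
\|\hat w-w^*\|_1&\le R:=5A_1(\epsilon_+)+5M(4\delta_1\Gamma)\le5\rho(\epsilon_+),\\
\|\hat w-w^*\|_2&\le A_2(\epsilon_1)+\sqrt{2\delta\Gamma R}+\nu_2\Gamma .
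\end{align*}
\end{thm}

We have $D(\epsilon)\le\min(\|b\|_2\epsilon,\|w^*\|_2^2/2)$ and $\theta\ge1/\bar c$. Therefore
\begin{equation}\label{eq:radius}
\epsilon_+\lesssim\theta\eta\qquad\text{if}\quad \nu_1\|b\|_2\lesssim\eta\quad\text{or}\quad\nu_1\|w^*\|_2^2\lesssim\eta^2 .
\end{equation}

Our first application is to the setting of LSZ. Let $\bar\lambda$ be the mean of the donor loadings and $H=J^{-1}\sum_{j\in[J]}(\lambda_j-\bar\lambda)(\lambda_j-\bar\lambda)'$.

\begin{assumption}[Latent groups]\label{as:group}
$\Lambda=Z\Lambda^{\mathrm{co}}$, where $Z$ is the $J\times K$ membership matrix of a partition into groups of size at least $\underline cJ/K$. The $K\times r$ matrix $\Lambda^{\mathrm{co}}$ has rank $q=\min(K,r)$ and $\varsigma_{\min}^2(\Lambda^{\mathrm{co}})\ge\underline cK/q$. If $1_K\notin\col(\Lambda^{\mathrm{co}})$, the smallest eigenvalue of $H$ is at least $\underline c/r$.
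\end{assumption}

\begin{thm}[Rates under latent groups]\label{thm:group}
Let Assumptions~\ref{as:load}--\ref{as:group} hold. Suppose $q^{3/2}\eta\to0$ and $\eta\ge C_*\sqrt q\,(\delta+q\nu_1/J)$ for a sufficiently large absolute constant $C_*$.
\begin{enumerate}
\item[(i)] If $K\le r$, or $\min_jw_j^*\ge\underline c/J$, or $\Lambda^{\mathrm{co}}$ does not change with $T$, then
\[
\|\hat w-w^*\|_1=O_p(q\eta),\qquad \sqrt J\,\|\hat w-w^*\|_2=O_p\bigl(q\eta+q^{3/2}\nu_2/\sqrt J\bigr).
\]
\item[(ii)] If $K\le r$ or $\min_jw_j^*>0$, then
\[
\|\hat w-w^*\|_1\le\sqrt J\,\|\hat w-w^*\|_2=O_p\bigl((q^{3/2}\eta)^{1/2}\bigr).
\]
\end{enumerate}
\end{thm}

Assumption~\ref{as:group} is contained in Assumptions~1 and~4(a) of LSZ. Their tuning condition is
\begin{equation}\label{eq:tune}
q^2\eta+K\sqrt r\phi/\eta\to0 .
\end{equation}
It implies ours: choose $\delta$ with $\sqrt r\phi\ll\delta\ll\eta/K$, and use $\nu_1=O(J\phi)$ and $q^{3/2}\le K\sqrt r$. The next result shows that the case distinctions are needed and that the exponents are sharp.

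\begin{prop}[Sharpness]\label{pr:sharp}
There are designs in the Gaussian model that satisfy Assumptions~1--4 of LSZ and in which, w.p.a.1,
\begin{enumerate}
\item[(a)] $\|\hat w-w^*\|_1\ge q\eta/12$, with $K=r$ fixed or diverging;
\item[(b)] $\|\hat w-w^*\|_1\ge\sqrt\eta/10$, with $K=4$, $r=2$ and $\min_jw_j^*>0$;
\item[(c)] $\|\hat w-w^*\|_1\ge1/4$, with $r=1$ and $K\to\infty$.
\end{enumerate}
\end{prop}

\begin{rem}
Part (c) shows that \eqref{eq:LSZ} needs an additional hypothesis. For $K>r$, Lemma~S.4 of LSZ uses a first-order condition that is derived for a positive oracle. Their argument therefore covers the cases in Theorem~\ref{thm:group}(ii), where we improve \eqref{eq:LSZ} in both norms. Zero weights with $K>r$ are covered by Theorem~\ref{thm:group}(i) for fixed group loadings, and by Theorem~\ref{thm:main} in general.
\end{rem}

Our second application has no groups.

\begin{assumption}[Spread loadings]\label{as:spread}
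The number $r$ is fixed, and a fixed convex body $\mathcal K\subset\mathbb R^r$ contains all loadings. The distance from $\lambda_0$ to the boundary of $\mathcal K$ is $d>0$. For some $\alpha=o(d^r)$ and every intersection $Q$ of at most three open or closed half-spaces,
\[
\underline c\vol(\mathcal K\cap Q)-\alpha\le J^{-1}\#\{j\in[J]:\lambda_j\in Q\}\le\bar c\vol(\mathcal K\cap Q)+\alpha .
\]
\end{assumption}

For example, draw the donor loadings independently from a density on $\mathcal K$ that is bounded above and away from zero. The display then holds w.p.a.1 with $\alpha\asymp(\log J)/J$, by the relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{BBL}.

\begin{thm}[Rate without groups]\label{thm:spread}
Under Assumptions~\ref{as:load} and~\ref{as:spread}, $\theta\lesssim1$ and
\[
\rho(\epsilon)\asymp\min(1,\epsilon/d)\qquad\text{uniformly in }\epsilon>0.
\]
If also Assumption~\ref{as:err} holds, $\eta\ge16\delta$ and $\nu_1=o(\eta Jd^{r+1})$, then $\|\hat w-w^*\|_1=O_p(\eta/d)$.
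\end{thm}

The distance $d$ may tend to zero, and the oracle may give zero weight to all but a vanishing fraction of the donors. The boundary of $\mathcal K$ need not be smooth.

\subsection{Information-theoretic Objective Functions}

The conditions on $w^*$ in Theorem~\ref{thm:main} and \eqref{eq:radius} come from the term $\Sigma_uw$ in \eqref{eq:id}. One coordinate of this term can be large, but its mean absolute value is at most $\nu_1/J$ on the whole simplex. This suggests the \emph{averaged relaxation}
\begin{equation}\label{eq:avg}
\check w=\arg\min\bigl\{G(w):w\in\Delta_J,\ J^{-1}\|\hat\Sigma w-\hat\Upsilon\|_1\le\eta\bigr\}.
\end{equation}
Like \eqref{eq:est}, it is a convex program that does not require knowledge of $r$. Averaging over units is a familiar way to suppress idiosyncratic terms in factor models; see, e.g., \citet{FL}. We analyze \eqref{eq:avg} for a general objective.

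\begin{assumption}[Objective]\label{as:g}
The function $g$ is differentiable on $(0,\infty)$, and $g'$ is strictly increasing and concave. The values $g(0)$ and $g'(0)$ are the right limits, possibly infinite. $G$ is finite at some point of $P(\lambda_0)$.
\end{assumption}

This covers the Cressie--Read functions with index in $[-1,1]$ considered by LSZ, including $x^2/2$, the entropy $x\log x$, and the empirical likelihood $-\log x$. Define $W$, $w^*$, $A_p$ and $D$ with this $G$, omitting from the suprema any $\mu$ for which $G\equiv\infty$ on $P(\mu)$. Let
\[
\psi(z)=\inf\{y>0:g'(y)\ge z\},\qquad \chi_\tau(x)=x-\psi(g'(x)-\tau)\quad(x>0),\qquad\chi_\tau(0)=0 .
\]
Thus $\chi_\tau(x)$ is the weight lost when $g'$ falls by $\tau$. In \eqref{eq:rho} we now use $M(\tau)=\sum_j\chi_\tau(w_j^*)$. For the quadratic objective $\chi_\tau(x)=\min(x,\tau)$, as before. For the entropy, $\chi_\tau(x)=x(1-\exp(-\tau))$.

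\begin{thm}[Averaged relaxation]\label{thm:g}
Let Assumptions~\ref{as:load}, \ref{as:err} and~\ref{as:g} hold. Put $\delta_2=\delta+\nu_1/J$ and $\epsilon_2=2\bar c\,\theta^2\eta/\underline c$. If $\eta\ge8\delta_2$, then w.p.a.1 problem \eqref{eq:avg} is feasible and
\[
\|\check w-w^*\|_1\le5A_1(\epsilon_2)+4M\bigl(8\delta_2D(\epsilon_2)/\eta\bigr)\le5\rho(\epsilon_2).
\]
\end{thm}

The tuning condition no longer involves the oracle, which may be dense, sparse or on the boundary. For the quadratic objective under Assumption~\ref{as:spread}, the error is $O_p(\eta/d)$ with no condition linking $\nu_1$ to $d$.

\begin{rem}
Theorem~3 of LSZ treats general objectives under the constraint in \eqref{eq:est}. It assumes that the estimated and oracle weights lie in an interval on which $g$ is Lipschitz. For the entropy this excludes zero weights. Theorem~\ref{thm:g} has no such condition. For instance, let Assumption~\ref{as:group} hold with fixed $K\le r$ and group sizes $J_k$. The group sums $\pi_k$ of any $w\in P(\mu)$ are then Lipschitz functions of $\mu$, and the entropy oracle is constant within groups. Hence $A_1(\epsilon)\lesssim\epsilon$ and $G(W(\mu))=\sum_k\pi_k\log(\pi_kJ/J_k)-\log J$, so $D(\epsilon)\lesssim\epsilon\log(1/\epsilon)$ for small $\epsilon$. As $\eta\to0$, the error is $O_p(\eta+\delta_2\log(1/\eta))$ even if some groups have zero weight.
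\end{rem}

\section{Local Minimax Optimality}\label{sec:opt}

Fix a configuration $(\lambda_0,\dots,\lambda_J)$ with $\lambda_0\in\mathcal C$. Let $\mathcal N_n$ contain the configurations $\tilde\lambda=(\tilde\lambda_0,\dots,\tilde\lambda_J)$ that satisfy the convex hull condition and $\max_{0\le j\le J}\|\tilde\lambda_j-\lambda_j\|_2\le n^{-1/2}$. In the Gaussian model with $n$ periods, define the local minimax risk
\[
\mathcal R_n=\inf_{\tilde w}\ \sup_{\tilde\lambda\in\mathcal N_n}\mathbb E_{\tilde\lambda}\|\tilde w-w^*(\tilde\lambda)\|_1 .
\]
The infimum is over all estimators, including those that observe the factors and know the center of $\mathcal N_n$.

\begin{thm}[Lower bound at every configuration]\label{thm:lower}
For the quadratic objective, every configuration and every $n\ge1$,
\[
\mathcal R_n\ge\frac{\rho(n^{-1/2})}{4(r+3)^{3/2}} .
\]
The same holds for the entropy objective if $\lambda_0$ is in the relative interior of $\mathcal C$ and $\|w^*\|_\infty\le1/(2r+2)$.
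\end{thm}

Combining Theorems~\ref{thm:main}, \ref{thm:g} and~\ref{thm:lower} with \eqref{eq:radius} gives the following.

\begin{cor}\label{cor:opt}
Consider the Gaussian model and the quadratic objective. Let Assumption~\ref{as:load} hold, let $r$ and $\theta$ be bounded, and let $J\phi\gtrsim1$. Take $\eta=C_1\phi$ for a sufficiently large absolute constant $C_1$. There is an absolute constant $C$ such that, w.p.a.1,
\[
\|\check w-w^*\|_1\le5\rho(C\phi)\le20(r+3)^{3/2}\,\mathcal R_n,\qquad n=\lfloor T/(C^2\log J)\rfloor .
\]
The same holds for $\hat w$ if $\|w^*\|_2\lesssim\phi$, or if $\|w^*\|_\infty+\|b\|_2\lesssim\phi$.
\end{cor}

The condition $J\phi\gtrsim1$ is Assumption~3(c) of LSZ in this model. Under Assumption~\ref{as:spread}, the upper bound is of order $\min(1,\phi/d)$, while $\mathcal R_T\gtrsim\min\{1,1/(d\sqrt T)\}$. The weights can thus be recovered when $d\gg\sqrt{(\log J)/T}$, and cannot be recovered locally uniformly when $d\lesssim T^{-1/2}$.

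The radius $\phi$ in Corollary~\ref{cor:opt} cannot be reduced.

\begin{prop}[The logarithm is necessary]\label{pr:log}
Consider the Gaussian model and the quadratic objective, with $J\ge16$ and $\phi\le1$. There are $J$ configurations with $r=1$, $\max_j|\lambda_j|\le1$, $\theta\le2$ and $\rho(\epsilon)\le6\epsilon/\phi$ for all $\epsilon>0$, such that every estimator has $L_1$ error at least $1$ with probability at least $1/2$ at one of them.
\end{prop}

Hence, if $\epsilon=o(\phi)$, no estimator has error $O_p(\rho(\epsilon))$ along all sequences of configurations.

\begin{rem}
Some diffuseness is necessary for the original estimator. In the setting of Corollary~\ref{cor:opt}, any $w$ that is feasible for \eqref{eq:est} is feasible for \eqref{eq:avg}. The proof of Theorem~\ref{thm:g} gives $\|\Lambda'w-\lambda_0\|_2\lesssim\eta$ w.p.a.1, and \eqref{eq:id} then forces $\|w\|_\infty\lesssim\eta$. So $\hat w$ cannot approach an oracle that has a nonvanishing entry.
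\end{rem}

\section{Conclusion}\label{sec:concl}

The accuracy of relaxed synthetic control weights is governed by the modulus $\rho$, which records how the oracle responds to errors in the treated and donor loadings. Latent groups are one setting in which $\rho$ can be computed, and continuously distributed loadings are another. In regular designs of either kind the $L_1$ error is linear in the tuning parameter. Our upper bounds allow $r$ and $\theta$ to diverge, but we match them with local minimax lower bounds only when both are bounded. We have not analyzed a cross-validated $\eta$.

\appendix
\section{Proof of Main Results}

The upper bounds are deterministic on the event in Assumptions~\ref{as:load} and~\ref{as:err}, and we prove them on that event. There $\|Nw-e\|_\infty\le\delta$ for all $w\in\Delta_J$.

\subsection{Technical Lemmas}

Lemmas~\ref{lem:chi}--\ref{lem:stab} apply to any $g$ that satisfies Assumption~\ref{as:g}. Such a $G$ is lower semicontinuous, bounded below on $\Delta_J$, and strictly convex where it is finite. It therefore has a unique minimizer on every closed convex subset of $\Delta_J$ on which it is somewhere finite.

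\begin{lem}\label{lem:chi}
The function $\chi_\tau(x)$ lies in $[0,x]$. It is nondecreasing and $1$-Lipschitz in $x\ge0$, and it is nondecreasing and concave in $\tau\ge0$, with $\chi_0=0$. If $0<|h|\le\chi_\tau(x)$, then $|g'(x+h)-g'(x)|\le\tau$.
\end{lem}

\begin{proof}
The set $\{(z,y):y>0,\ g'(y)\ge z\}$ is convex, so $\psi$ is convex. It is also nonnegative and nondecreasing, with $\psi(g'(x))=x$. For $x>0$ we have $\chi_\tau(x)=\psi(z)-\psi(z-\tau)$ with $z=g'(x)$. This gives the range, both monotonicity claims and the concavity. Since $x-\chi_\tau(x)$ is also nondecreasing, $\chi_\tau$ is $1$-Lipschitz. Finally, $x-|h|\ge\psi(g'(x)-\tau)$ and the right continuity of $g'$ give $g'(x)-g'(x-|h|)\le\tau$. By concavity of $g'$, the increment $g'(x+|h|)-g'(x)$ is no larger.
\end{proof}

The next lemma is the standard bound on a dual variable by a strictly feasible point.

\begin{lem}\label{lem:dual}
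Let $|\cdot|$ be a norm on $\mathbb R^J$ with dual norm $|\cdot|_*$, and suppose $|\hat\Sigma w^*-\hat\Upsilon|\le\eta/2$. Let $w^\circ$ minimize $G$ over $\{w\in\Delta_J:|\hat\Sigma w-\hat\Upsilon|\le\eta\}$. Then $w^\circ$ minimizes $G(w)-\gamma'\hat\Sigma w$ over $\Delta_J$ for some $\gamma$ such that
\[
|\gamma|_*\le2D(\|\Lambda'w^\circ-\lambda_0\|_2)/\eta .
\]
\end{lem}

\begin{proof}
Let $V(x)=\inf\{G(w):w\in\Delta_J,\ |\hat\Sigma w-\hat\Upsilon-x|\le\eta\}$. This function is convex and bounded below, and $V(x)\le G(w^*)$ for $|x|\le\eta/2$. So it has a subgradient $\gamma$ at $0$. For $|x|\le\eta/2$,
\[
\gamma'x\le V(x)-V(0)\le G(w^*)-G(w^\circ)\le G(w^*)-G(W(\Lambda'w^\circ)),
\]
which gives the bound on $|\gamma|_*$. Every $w\in\Delta_J$ is feasible for $V$ at $x=\hat\Sigma(w-w^\circ)$. Hence $G(w)\ge V(x)\ge G(w^\circ)+\gamma'\hat\Sigma(w-w^\circ)$.
\end{proof}

\begin{lem}\label{lem:stab}
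Let $w$ minimize $G(v)-(\Lambda\beta+\xi)'v$ over $v\in\Delta_J$, for some $\beta\in\mathbb R^r$ and $\xi\in\mathbb R^J$. Put $\mu=\Lambda'w$, $\bar w=W(\mu)$ and $h=w-\bar w$. Then
\begin{gather}
\sum_{j:h_j\ne0}|g'(w_j)-g'(\bar w_j)|\,|h_j|\le\xi'h,\label{eq:mono}\\
\|w-w^*\|_1\le5A_1(\|\mu-\lambda_0\|_2)+4M(4\|\xi\|_\infty).\label{eq:stab}
\end{gather}
\end{lem}

\begin{proof}
The segment from $\bar w$ to $w$ lies in $P(\mu)$, on which $(\Lambda\beta)'v$ is constant. One-sided derivatives at the two ends give
\[
\sum_{j:h_j\ne0}g'(\bar w_j)h_j\ge0,\qquad \sum_{j:h_j\ne0}\{g'(w_j)-\xi_j\}(-h_j)\ge0 .
\]
An infinite term in either sum could only equal $-\infty$, so all terms are finite. Adding the inequalities proves \eqref{eq:mono}.

Put $\tau=4\|\xi\|_\infty$. If $\tau=0$, then $h=0$. Otherwise \eqref{eq:mono} shows that the coordinates with $|g'(w_j)-g'(\bar w_j)|>\tau$ contribute at most $\|h\|_1/4$ to $\|h\|_1$. Any other coordinate with $h_j<0$ has $w_j\ge\psi(g'(\bar w_j)-\tau)$, that is, $|h_j|\le\chi_\tau(\bar w_j)$. Since $1'h=0$,
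\[
\tfrac12\|h\|_1=\sum_j(h_j)_-\le\tfrac14\|h\|_1+\sum_j\chi_\tau(\bar w_j).
\]
By Lemma~\ref{lem:chi}, $\|h\|_1\le4M(\tau)+4\|\bar w-w^*\|_1$. The triangle inequality gives \eqref{eq:stab}.
\end{proof}

\begin{lem}\label{lem:proj}
The Euclidean projection $\Pi$ onto $\Delta_J$ satisfies $\|\Pi(z)-\Pi(\tilde z)\|_1\le2\|z-\tilde z\|_1$.
\end{lem}

\begin{proof}
Write $\Pi(z)=(z+c1)_+$ and $\Pi(\tilde z)=(\tilde z+\tilde c1)_+$ for scalars $c,\tilde c$, and let $v=(\tilde z+c1)_+$. Then $\|\Pi(z)-v\|_1\le\|z-\tilde z\|_1$. The entries of $v-\Pi(\tilde z)$ share one sign, so $\|v-\Pi(\tilde z)\|_1=|1'v-1|\le\|v-\Pi(z)\|_1$.
\end{proof}

\begin{lem}\label{lem:gap}
For $w\in\Delta_J$ and $m=\Lambda'w-\lambda_0$,
\[
\underline c\|m\|_2\le\min\bigl\{\theta J^{-1/2}\|\Lambda\hat\Omega m\|_2,\ \bar c\,\theta^2J^{-1}\|\Lambda\hat\Omega m\|_1\bigr\}.
\]
\end{lem}

\begin{proof}
Let $x$ be the projection of $\hat\Omega m$ onto the row space of $\Lambda$, so that $\Lambda x=\Lambda\hat\Omega m$. That space contains $m$, so $m'x=m'\hat\Omega m$ and $\|x\|_2\ge\underline c\|m\|_2$. Now use
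\[
J\theta^{-2}\|x\|_2^2\le\|\Lambda x\|_2^2\le\|\Lambda x\|_1\|\Lambda x\|_\infty\le\bar c\,\|\Lambda x\|_1\|x\|_2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1: the fitted loading.} By \eqref{eq:id} and the symmetry of $\Sigma_u$, we have $\|\hat\Sigma w^*-\hat\Upsilon\|_\infty\le\delta_1\le\eta/2$. So $w^*$ is feasible and $\|\hat w\|_2\le\|w^*\|_2\le\sqrt J\|w^*\|_\infty$. Put $\hat\mu=\Lambda'\hat w$. Since $\|\Sigma_u\|_2\le\nu_1$, identity \eqref{eq:id} gives
\[
\|\Lambda\hat\Omega(\hat\mu-\lambda_0)\|_2\le\sqrt J(\eta+\delta)+\nu_1\|\hat w\|_2\le\sqrt J(\eta+\delta_1)\le2\sqrt J\eta .
\]
By Lemma~\ref{lem:gap}, $\|\hat\mu-\lambda_0\|_2\le\epsilon_1$.

\emph{Step 2: the $L_1$ bound.} By Lemma~\ref{lem:dual}, $\hat w=\Pi(\hat\Sigma\gamma)$ with $\|\gamma\|_1\le\Gamma$. Remove the contribution of $\Sigma_u$ by setting
\[
\tilde w=\Pi(\Lambda\hat\Omega\Lambda'\gamma+N\gamma).
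\]
Lemma~\ref{lem:proj} gives $\|\hat w-\tilde w\|_1\le2\|\Sigma_u\gamma\|_1\le2\nu_1\Gamma$. Hence $\|\Lambda'\tilde w-\lambda_0\|_2\le\epsilon_+$. Put $\tau=4\delta_1\Gamma$. As $4\|N\gamma\|_\infty\le\tau$, Lemma~\ref{lem:stab} yields
\[
\|\tilde w-w^*\|_1\le5A_1(\epsilon_+)+4M(\tau).
\]
Next, $\tau\le D(\epsilon_1)\le\|w^*\|_2^2/2\le\|w^*\|_\infty$. Thus $\min(w_j^*,\tau)\ge w_j^*\tau/\|w^*\|_\infty$, and
\[
M(\tau)\ge\tau/\|w^*\|_\infty\ge4\nu_1\Gamma\ge\|\hat w-\tilde w\|_1 .
\]
This proves $\|\hat w-w^*\|_1\le R$. Since $\tau\le D(\epsilon_+)$, we also have $R\le5\rho(\epsilon_+)$.

\emph{Step 3: the $L_2$ bound.} Let $h=\hat w-W(\hat\mu)$. Then $\|h\|_1\le R+A_1(\epsilon_1)\le2R$. Apply \eqref{eq:mono} to $\hat w$ with $\xi=N\gamma+\Sigma_u\gamma$ to get
\[
\|h\|_2^2\le2\delta\Gamma R+\nu_2\Gamma\|h\|_2 .
\]
So $\|h\|_2\le\sqrt{2\delta\Gamma R}+\nu_2\Gamma$. Finally, $\|W(\hat\mu)-w^*\|_2\le A_2(\epsilon_1)$. \qed

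\subsection{Proof of Theorem~\ref{thm:group}}

\emph{Step 1: the affine solution.} Assumption~\ref{as:group} gives $\varsigma_{\min}^2(\Lambda)\ge\underline c^2J/q$. Thus $\epsilon_1\lesssim\sqrt q\,\eta=o(1/q)$.

We claim that $x'Hx\gtrsim\|x\|_2^2/q$ for $x\in\col(H)$. If $1_K\notin\col(\Lambda^{\mathrm{co}})$, then $q=r$ and the claim is assumed. Otherwise $\Lambda v=1$ for some $v$ in the row space of $\Lambda$. This $v$ is orthogonal to $\col(H)$, so
\[
Jx'Hx=\|\Lambda\{x-(\bar\lambda'x)v\}\|_2^2\ge\varsigma_{\min}^2(\Lambda)\|x\|_2^2 .
\]
In both cases $\|H^\dagger\|_2\lesssim q$.

For $\mu\in\mathcal C$ define $L_j(\mu)=J^{-1}\{1+(\lambda_j-\bar\lambda)'H^\dagger(\mu-\bar\lambda)\}$. The vector $L(\mu)$ solves $1'w=1$ and $\Lambda'w=\mu$. It is the only solution in the column space of $(1,\Lambda)$, and it is the solution of smallest norm. Consequently $W(\mu)=L(\mu)$ if $L(\mu)\ge0$, and also, by \eqref{eq:kkt}, if $W(\mu)>0$. For $\mu,\tilde\mu\in\mathcal C$,
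\begin{equation}\label{eq:L}
\begin{aligned}
J\|L(\mu)-L(\tilde\mu)\|_2^2&=(\mu-\tilde\mu)'H^\dagger(\mu-\tilde\mu)\lesssim q\|\mu-\tilde\mu\|_2^2,\\
J\|L(\mu)-L(\tilde\mu)\|_\infty&\lesssim q\|\mu-\tilde\mu\|_2 .
\end{aligned}
\end{equation}
Taking $\tilde\mu=\bar\lambda$ shows $\|L(\mu)\|_\infty\lesssim q/J$.

If $K\le r$, the equation $\Lambda'w=\mu$ determines the group sums $Z'w$, which are nonnegative for $\mu\in\mathcal C$. As $L(\mu)$ is constant within groups, it is nonnegative. Hence $W=L$ on all of $\mathcal C$.

\emph{Step 2: part (ii).} Here $w^*=L(\lambda_0)$, so $\|w^*\|_\infty\lesssim q/J$, and $8\sqrt q\,\delta_1\le\eta$ if $C_*$ is large. There is a multiplier with $b=J^{-1}H^\dagger(\lambda_0-\bar\lambda)$, and $\|b\|_2\lesssim q/J$. By Step~1 of Section~\ref{app:main} and \eqref{eq:sub},
\[
\|\hat w-w^*\|_2^2\le-2w^{*\prime}(\hat w-w^*)\le2\|b\|_2\epsilon_1\lesssim q^{3/2}\eta/J .
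\]

\emph{Step 3: the modulus in part (i).} We show that, for some absolute constant $c>0$,
\begin{equation}\label{eq:lip}
\|w^*\|_\infty\lesssim q/J,\qquad A_2(\epsilon)\lesssim\epsilon\sqrt{q/J}\quad\text{for }\epsilon\le c/q .
\end{equation}
For $K\le r$ this follows from Step~1. If $\min_jw^*_j\ge\underline c/J$, the second line of \eqref{eq:L} gives $L(\mu)\ge0$ whenever $\|\mu-\lambda_0\|_2\le c/q$. Then $W=L$ at such $\mu$, and \eqref{eq:lip} follows again.

Now let $\Lambda^{\mathrm{co}}$ be fixed. The oracle is constant within groups, so $\|w^*\|_\infty\lesssim1/J$. For the second bound we use the classical piecewise affine structure of quadratic programs \citep{Rob}. For a nonempty union $S$ of groups, let $\mathcal C_S$ be the set of $\mu$ with the following property: some affine function $\ell$ has $\ell(\lambda_j)\ge0$ on $S$, $\ell(\lambda_j)\le0$ off $S$, and $(\ell(\lambda_j)_+)_{j\in[J]}\in P(\mu)$. That vector is then $W(\mu)$. The sets $\mathcal C_S$ are finitely many polyhedra, and they cover $\mathcal C$.

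Let $X_S$ have rows $(1,\lambda_j')$, $j\in S$. For $\mu,\tilde\mu\in\mathcal C_S$, the vector $h=W(\mu)-W(\tilde\mu)$ vanishes off $S$. Its restriction $h_S$ lies in $\col(X_S)$ and satisfies $\|X_S'h_S\|_2=\|\mu-\tilde\mu\|_2$. Therefore
\[
\|h\|_2\le\|\mu-\tilde\mu\|_2/\varsigma_{\min}(X_S)\lesssim\|\mu-\tilde\mu\|_2/\sqrt J ,
\]
because $X_S$ repeats each row of one of finitely many fixed matrices at least $\underline cJ/K$ times. Any segment in $\mathcal C$ splits into finitely many closed segments, each contained in one $\mathcal C_S$. Summing over them proves \eqref{eq:lip}.

\emph{Step 4: part (i).} For $\epsilon\le c/q$, \eqref{eq:lip} implies
\[
A_1(\epsilon)\lesssim\sqrt q\,\epsilon,\qquad D(\epsilon)\le\|w^*\|_2A_2(\epsilon)\lesssim q\epsilon/J,
\]
where we used convexity of $G$ and $\|w^*\|_2^2\le\|w^*\|_\infty$. Hence $\Gamma\lesssim q^{3/2}/J$. The tuning condition gives $8\sqrt q\,\delta_1\le\eta$ and $\nu_1\Gamma\lesssim\eta$, so $\epsilon_+\lesssim\sqrt q\,\eta=o(1/q)$. Also $M(4\delta_1\Gamma)\le4J\delta_1\Gamma\lesssim q\eta$. Thus $R\lesssim q\eta$ and $\sqrt{J\delta\Gamma R}\lesssim q\eta$. Both claims follow from Theorem~\ref{thm:main}. \qed

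\subsection{Proof of Proposition~\ref{pr:sharp}}

Each design has $K\ge r$ groups of size $T$, so $J=KT$, and $\eta$ satisfies \eqref{eq:tune}. The conditions of LSZ on the factors and errors hold in the Gaussian model. In each design the loadings are bounded and the squared singular values of $\Lambda^{\mathrm{co}}$ are of exact order $K/q$. In (b) and (c), $H$ has a positive definite limit. So their conditions on the loadings hold as well.

Let $w\in\Delta_J$ be constant within groups, and suppose $m=\Lambda'w-\lambda_0$ has $\|m\|_2\lesssim\sqrt r\eta$. By \eqref{eq:id},
\[
\|\hat\Sigma w-\hat\Upsilon-\Lambda m\|_\infty\le\delta+T^{-1}+O_p(r\eta/\sqrt T)=o_p(\eta).
\]
If $\|\Lambda m\|_\infty\le3\eta/4$, then $w$ is feasible w.p.a.1. In that case
\begin{equation}\label{eq:comp}
G(w^*)-G(w)\le G(w^*)-G(\hat w)\le\|w^*\|_\infty\|\hat w-w^*\|_1 .
\end{equation}

(a) Let $K=r$ be even and $\Lambda^{\mathrm{co}}=I_K$. Let the entries of $\lambda_0$ be $(2\pm1)/(2K)$, half with each sign. Take $w$ with group sums $\{2\pm(1-K\eta)\}/(2K)$. Then $\|\Lambda m\|_\infty=\eta/2$ and
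\[
G(w^*)-G(w)=\frac{1-(1-K\eta)^2}{8J}\ge\frac{K\eta}{8J},\qquad\|w^*\|_\infty=\frac3{2J}.
\]
Now apply \eqref{eq:comp}.

(b) Put $s=7\sqrt\eta$. The group loadings are $(0,1)$, $(0,-1)$, $(1,2+s)$ and $(1,2-s)$, and $\lambda_0=(1-\eta^2)(1,2)'$. Write the group sums of any $w\in\Delta_J$ as
\[
\tfrac12(x+y,\ x-y,\ 1-x+z,\ 1-x-z),\qquad\text{where }|y|\le x .
\]
Then
\[
m=(\eta^2-x,\ y+sz-2x+2\eta^2)',\qquad JG(w)\ge x^2+(1-x)^2+y^2+z^2,
\]
with equality if $w$ is constant within groups. So the oracle has $(x,y,z)=(\eta^2,0,0)$ and is positive.

Take $w$ constant within groups with $(x,y,z)=(2\eta,0,2\sqrt\eta/3)$. It has $m=(-2\eta,2\eta/3)'+O(\eta^2)$ and $\|\Lambda m\|_\infty=2\eta/3+o(\eta)$, so it is feasible w.p.a.1. Marking the coordinates of $\hat w$ with hats, we get
\[
1-2\hat x\le JG(\hat w)\le JG(w)=1-32\eta/9+8\eta^2 .
\]
Thus $\hat x\ge16\eta/9-4\eta^2$. Step~1 of Section~\ref{app:main} gives $\|\hat m\|_2\lesssim\eta$. Average \eqref{eq:id} at $\hat w$ over the first group. The average of $\Sigma_u\hat w$ is at most $1/T$, so $|\hat m_2|\le\eta+o_p(\eta)$. Therefore
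\[
s\hat z=\hat m_2-\hat y+2\hat x-2\eta^2\ge\hat x-\eta-o_p(\eta)\ge7\eta/9-o_p(\eta).
\]
It follows that $\|\hat w-w^*\|_1\ge\hat z\ge\sqrt\eta/10$ w.p.a.1.

(c) Let $r=1$, $K=\lceil T^{1/8}\rceil$ and $\eta=T^{-1/16}$, which satisfy \eqref{eq:tune}. Group $k$ has loading $k/K$, and $\lambda_0=1$. The oracle is uniform on group $K$. Take $w$ uniform on groups $K-1$ and $K$. Then $|m|=1/(2K)=o(\eta)$, $G(w^*)-G(w)=1/(4T)$ and $\|w^*\|_\infty=1/T$. Apply \eqref{eq:comp}. \qed

\subsection{Proof of Theorem~\ref{thm:spread}}

For a unit vector $x$, the set $\mathcal K\cap\{|x'\lambda|\le c\}$ has volume $O(c)$. If $c$ is a small absolute constant, it contains at most half of the donors for large $T$. Hence $\|\Lambda x\|_2^2\ge c^2J/2$ and $\theta\lesssim1$.

\emph{Step 1: the size of the oracle.} Write $w_j^*=\ell(\lambda_j)_+$ with $\ell(\lambda)=a+b'\lambda$. Let $Q=\mathcal K\cap\{\ell>0\}$, $v=\vol(Q)$ and $\bar\ell=\max_{\mathcal K}\ell$. Let $s$ be the number of positive weights. We have
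\[
\ell(\lambda_0)=\sum_jw_j^*\ell(\lambda_j)=\|w^*\|_2^2\ge1/s .
\]
The ball of radius $d$ around $\lambda_0$ lies in $\mathcal K$. So $\|b\|_2\le\bar\ell/d$, and $Q$ contains half of this ball. Thus $v\gtrsim d^r$, $\alpha=o(v)$ and $s\lesssim Jv$.

Shrink $Q$ by the factor $1/2$ toward a maximizer of $\ell$ on $\mathcal K$. The result has volume $2^{-r}v$ and lies in $\mathcal K\cap\{\ell>\bar\ell/2\}$. So at least a constant times $Jv$ weights exceed $\bar\ell/2$. As the weights sum to one,
\begin{equation}\label{eq:size}
\|w^*\|_\infty\le\bar\ell\lesssim\frac1{Jv}\lesssim\frac1{Jd^r},\qquad s\bar\ell\lesssim1,\qquad\|b\|_2\le\frac{\bar\ell}d .
\end{equation}
In particular, $M(D(\epsilon))\le s\|b\|_2\epsilon\lesssim\epsilon/d$. Moreover $\ell(\lambda_0)\gtrsim\bar\ell$, so $Q$ contains a ball around $\lambda_0$ whose radius is a constant times $d$.

\emph{Step 2: the spread of the oracle.} Let $\omega(x)\gtrsim d$ be the width of $Q$ in the unit direction $x$. Every section of $Q$ orthogonal to $x$ has $(r-1)$-volume at most $rv/\omega(x)$. This is because the closure of $Q$ contains the cones from that section to its two extreme points in direction $x$. For $c>0$, the part of $Q$ where $|x'(\lambda-\lambda_0)|\le c\,\omega(x)$ therefore has volume at most $2rcv$. Its total oracle weight is at most $\bar\ell J(2\bar crcv+\alpha)$. By \eqref{eq:size} this is at most $1/2$ for a small absolute constant $c$. Hence, for some $\kappa\asymp d$,
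\begin{equation}\label{eq:mad}
\sum_jw_j^*|x'(\lambda_j-\lambda_0)|\ge c\,\omega(x)/2\ge\kappa\qquad\text{for all unit vectors }x .
\end{equation}

\emph{Step 3: the upper bound on $A_1$.} The left side of \eqref{eq:mad} is the support function of the compact convex set $\{\sum_jw_j^*z_j(\lambda_j-\lambda_0):\|z\|_\infty\le1\}$. This set therefore contains the ball of radius $\kappa$ around $0$.

Let $\|m\|_2\le\kappa/2$. Then $m=\sum_jw_j^*z_j(\lambda_j-\lambda_0)$ for some $z$ with $\|z\|_\infty\le\|m\|_2/\kappa$. Put $\tilde h_j=w_j^*(z_j-w^{*\prime}z)$. We have $1'\tilde h=0$, $\Lambda'\tilde h=m$ and $|\tilde h_j|\le2w_j^*\|m\|_2/\kappa\le w_j^*$. So $w^*+\tilde h\in P(\lambda_0+m)$.

Let $h=W(\lambda_0+m)-w^*$. Because $\tilde h$ vanishes where $w^*$ does, \eqref{eq:sub} gives $w^{*\prime}h\ge b'm=w^{*\prime}\tilde h$. Together with $\|w^*+h\|_2\le\|w^*+\tilde h\|_2$, this implies $\|h\|_2\le\|\tilde h\|_2$. At most $s$ entries of $h$ are negative, and $\|w^*\|_2^2\le\bar\ell$. Thus
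\[
\|h\|_1=2\sum_j(h_j)_-\le2\sqrt s\,\|\tilde h\|_2\le4\sqrt{s\bar\ell}\,\|m\|_2/\kappa\lesssim\|m\|_2/d .
\]

\emph{Step 4: the lower bound on $A_1$.} Let $x$ be the unit vector from $\lambda_0$ toward a nearest boundary point of $\mathcal K$. A supporting hyperplane at that point also supports the ball of radius $d$ around $\lambda_0$. Hence $\zeta(\lambda):=d-x'(\lambda-\lambda_0)$ is nonnegative on $\mathcal K$. The left side of \eqref{eq:mad} equals $2\sum_jw_j^*\{x'(\lambda_j-\lambda_0)\}_+\le2d$. So $\omega(x)\lesssim d$, and $\zeta\lesssim d$ on $Q$. Take $m=\epsilon x$ in Step~3, with $\epsilon\le\kappa/2$. Then
\[
\epsilon=-\sum_jh_j\zeta(\lambda_j)\le\sum_j(h_j)_-\,\zeta(\lambda_j)\lesssim d\,\|h\|_1\le d\,A_1(\epsilon).
\]

We have shown $\rho(\epsilon)\asymp\epsilon/d$ for $\epsilon\le\kappa/2$. For larger $\epsilon$, $1\lesssim\rho(\kappa/2)\le\rho(\epsilon)\le3$. For the last claim, \eqref{eq:size} gives $\nu_1(\|w^*\|_\infty+\|b\|_2)=o(\eta)$. Hence $\eta\ge8\delta_1$ for large $T$, and $\epsilon_+\lesssim\eta$ by \eqref{eq:radius}. Apply Theorem~\ref{thm:main}. \qed

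\subsection{Proof of Theorem~\ref{thm:g}}

Use the norm $|x|=J^{-1}\|x\|_1$. For every $w\in\Delta_J$ we have $|\Sigma_uw+Nw-e|\le\delta_2$. By \eqref{eq:id}, $|\hat\Sigma w^*-\hat\Upsilon|\le\eta/2$, and every feasible $w$ has $|\Lambda\hat\Omega(\Lambda'w-\lambda_0)|\le2\eta$. Lemma~\ref{lem:gap} then gives $\|\Lambda'w-\lambda_0\|_2\le\epsilon_2$ for every feasible $w$.

By Lemma~\ref{lem:dual}, $\check w$ minimizes $G(w)-(\Lambda\hat\Omega\Lambda'\gamma+\xi)'w$ over $\Delta_J$, where $\xi=(\Sigma_u+N)\gamma$ and $|\gamma|_*\le2D(\epsilon_2)/\eta$. Each row of $\Sigma_u+N$ has norm $|\cdot|$ at most $\delta_2$. Therefore
\[
4\|\xi\|_\infty\le8\delta_2D(\epsilon_2)/\eta\le D(\epsilon_2).
\]
The result follows from \eqref{eq:stab}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the methods of Le Cam and Assouad \citep[Chapter~2]{Tsy}. With the factors observed, the Kullback--Leibler divergence between two configurations is
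\begin{equation}\label{eq:KL}
\frac n2\sum_{j=0}^J\|\lambda_j-\tilde\lambda_j\|_2^2 .
\end{equation}
If it is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Integrating the triangle inequality against the minimum of the two densities then gives, for any statistic $\tilde v$ and any vectors $v_0,v_1$,
\begin{equation}\label{eq:two}
\tfrac12\bigl(\mathbb E_0\|\tilde v-v_0\|_1+\mathbb E_1\|\tilde v-v_1\|_1\bigr)\ge\tfrac14\|v_0-v_1\|_1 .
\end{equation}
Put $\epsilon=n^{-1/2}$, $A=A_1(\epsilon)$, $D=D(\epsilon)$ and $p=r+2$.

\emph{Step 1: moving the treated unit.} Replace $\lambda_0$ by any $\mu\in\mathcal C$ within distance $\epsilon$. By \eqref{eq:KL} and \eqref{eq:two}, $A\le4\mathcal R_n$. If $D=0$ we are done, so assume $D>0$.

\emph{Step 2: moving weight within blocks.} Order the donors so that $w_1^*\ge\dots\ge w_J^*$, and put $\tau=D/(2\sqrt{p+1})$. For $1\le k\le\lfloor J/p\rfloor$ let $I_k=\{(k-1)p+1,\dots,kp\}$. Any $r+2$ points of $\mathbb R^r$ are affinely dependent. So there is a vector $h^k$ supported on $I_k$ with
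\[
1'h^k=0,\qquad\Lambda'h^k=0,\qquad\|h^k\|_\infty=\chi_\tau(w^*_{kp}).
\]
It satisfies $\|h^k\|_1\ge2\chi_\tau(w^*_{kp})$. For a sign vector $\sigma$ put $w^\sigma=w^*+\sum_k\sigma_kh^k$. By Lemma~\ref{lem:chi}, $|w_j^\sigma-w_j^*|\le\chi_\tau(w_j^*)\le w_j^*$, so $w^\sigma\in P(\lambda_0)$. Let $z_j^\sigma=g'(w_j^\sigma)-g'(w_j^*)$ if $w_j^\sigma\ne w_j^*$, and $z_j^\sigma=0$ otherwise. The same lemma gives $|z_j^\sigma|\le\tau$.

\emph{Step 3: making each $w^\sigma$ an oracle.} A multiplier $(a,b)$ exists in both cases of the theorem. For the entropy, this is because $P(\lambda_0)$ contains a positive vector and $g'(0)=-\infty$, so that $w^*>0$. By \eqref{eq:sub}, $\|b\|_2\ge D/\epsilon>0$. Define
\[
\lambda_j^\sigma=\lambda_j+z_j^\sigma\frac b{\|b\|_2^2}\quad(j\in[J]),\qquad
\lambda_0^\sigma=\sum_{j\in[J]}w_j^\sigma\lambda_j^\sigma=\lambda_0+\sum_{j\in[J]}w_j^\sigma(\lambda_j^\sigma-\lambda_j).
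\]
Every loading, including the treated one, moves by at most $\tau/\|b\|_2\le\epsilon/(2\sqrt{p+1})$. So the new configuration belongs to $\mathcal N_n$. Since $a+b'\lambda_j^\sigma=a+b'\lambda_j+z_j^\sigma$, the vector $w^\sigma$ satisfies \eqref{eq:kkt} for the new loadings, with the same $(a,b)$. It is therefore their oracle.

\emph{Step 4: testing the signs.} Flipping $\sigma_k$ changes at most $p+1$ loadings, each by at most $\epsilon/\sqrt{p+1}$. So \eqref{eq:KL} is at most $1/2$. The two oracles differ on $I_k$ by $2h^k$. Bound the loss from below by the sum of its restrictions to the blocks, average over $\sigma$, and apply \eqref{eq:two} in each block. This gives
\[
\mathcal R_n\ge\sum_k\chi_\tau(w^*_{kp})\ge\frac1p\sum_{j\ge p}\chi_\tau(w_j^*)\ge\frac1{2p\sqrt{p+1}}\sum_{j\ge p}\chi_D(w_j^*).
\]
The second inequality uses the ordering of the weights, and the third uses concavity in $\tau$.

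\emph{Step 5: the $p-1$ largest weights.} For the quadratic objective, convexity gives $\chi_D(w_j^*)\le D\le\|w^*\|_\infty A\le A$. Hence
\[
\rho(\epsilon)\le pA+2p\sqrt{p+1}\,\mathcal R_n\le\bigl(4p+2p\sqrt{p+1}\bigr)\mathcal R_n .
\]
For the entropy, $\chi_D(w_j^*)$ is proportional to $w_j^*$, and $\sum_{j<p}w_j^*\le1/2$. Hence $\rho(\epsilon)\le(4+4p\sqrt{p+1})\mathcal R_n$. Since $p\ge3$, both constants are at most $4(p+1)^{3/2}$. \qed

\subsection{Proof of Proposition~\ref{pr:log}}

In configuration $i\in[J]$, let $\lambda_0=\lambda_i=1$ and give every other donor the loading $1-\phi/2$. Then $\theta\le2$, and the oracle is the $i$th unit vector. For $0\le x\le\phi/2$, every member of $P(1-x)$ puts weight $1-2x/\phi$ on donor $i$. So $A_1(\epsilon)\le4\epsilon/\phi$ and $M(D(\epsilon))\le D(\epsilon)\le2\epsilon/\phi$.

By \eqref{eq:KL} with $n=T$, the divergence between any two of these configurations is $(\log J)/4$. By Fano's inequality, any rule for guessing $i$ errs at some configuration with probability at least
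\[
1-\frac{(\log J)/4+\log2}{\log J}\ge\frac12 .
\]
The oracles are at mutual $L_1$ distance $2$. An estimate with error below $1$ therefore identifies $i$ as the index of the nearest oracle. \qed

\end{document}
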